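\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Bias of Positive Semidefinite Mechanisms\\ for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative, $\varepsilon$-differentially private release of a count must be biased. We ask how large the bias is when the query is the Gram matrix of records in the unit ball of $\R^d$ and nonnegative means positive semidefinite. In operator norm, the least worst case bias of an output perturbation mechanism is of order $d/\varepsilon$, however much variance is allowed. Mechanisms that use the records themselves can do exponentially better: we construct one whose expectation is exactly the Gram matrix plus $\beta I$, with $\beta=O(\log d/\varepsilon)$. We then determine the price of this gain. For every positive semidefinite mechanism, the product of worst case bias and worst case expected error is $\Omega(d^2/\varepsilon^2)$. This bound is attained, within a factor $O(\log^3 d)$, at every level of bias between $\log d/\varepsilon$ and $d/\varepsilon$.
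\end{abstract}

\section{Introduction}
\label{sec:intro}

A statistic released under differential privacy \cite{DworkRoth} is often required to satisfy the same constraints as the true statistic. McGlinchey and Mason \cite{MM} examined the simplest constraint, nonnegativity of a real-valued query. They worked with output perturbation mechanisms, which see the database only through the value of the query, and measured performance by the maximal absolute bias. They proved that this quantity is bounded away from zero over nonnegative post-processings of the Laplace mechanism, and is positive for restricted mechanisms. The effects of nonnegativity on tables of counts are studied in \cite{ZHF,Abowd}.

Many nonnegative statistics are matrices. The basic example is the Gram matrix $\sum_i x_ix_i^\top$ of records $x_i$ in the unit ball of $\R^d$. A release that is to be used as a covariance matrix, or as a convex quadratic cost, has to be positive semidefinite. Its bias matters whenever many releases are pooled, since averaging reduces the noise but need not reduce the bias.

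The \emph{error} of releasing a Gram matrix under $\varepsilon$-differential privacy is well understood. Following \cite{Amin,DLY,Nikolov}, d'Orsi and Novikov \cite{DN} showed that the $K$-norm mechanism \cite{HT} for the nuclear norm has operator norm error $O(d/\varepsilon)$, in our normalisation. D'Orsi, Novikov and McKelvie \cite{DNM} proved this optimal and settled all Schatten norms. Taking the positive part of such a release gives a positive semidefinite mechanism with bias $O(d/\varepsilon)$. The scalar obstruction of \cite{MM} gives a lower bound of order $1/\varepsilon$. To our knowledge, these are the best bounds on the bias that follow from earlier work. The results on unbiased private estimation in \cite{NT} impose no constraint on the output, and the bias studied in \cite{Trilemma} comes from unbounded data.

We study the range between these two bounds. In particular, we ask whether the restriction to output perturbation made in \cite{MM} costs anything for matrices. For the unconstrained error of linear queries, it is known that little is lost by using noise independent of the data \cite{BDKT}. For the bias of positive semidefinite mechanisms, the loss turns out to be a factor of at least order $d/\log d$.

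\medskip
\emph{Summary of Contributions}
\medskip

Write $B$ for the maximal absolute bias and $\Err$ for the maximal expected error, both in operator norm, and let $0<\varepsilon\le1$.

In Section \ref{sec:output} we prove that every positive semidefinite output perturbation mechanism has $B\ge (d+1)/(26\varepsilon)$ (Theorem \ref{thm:output}). Nothing is assumed about its variance. Within this class the bias alone is thus as large, up to a constant, as the whole error of the best mechanism.

In Section \ref{sec:low} we construct a positive semidefinite mechanism whose bias is the same matrix $\beta I$ on every database, of any size, with $\beta=O(\log d/\varepsilon)$ (Theorem \ref{thm:low}). We start from a Gaussian vector whose covariance is the Gram matrix plus a multiple of the identity. Blocki, Blum, Datta and Sheffet \cite{BBDS,Sheffet} showed that such vectors satisfy relaxed $(\varepsilon,\delta)$-differential privacy; see \cite{IKM,ZYE} for related samplers. Their likelihood ratios are unbounded, so a modification is needed for $\delta=0$. The main step is Lemma \ref{lem:delete}, which controls the Gaussian likelihood under the deletion of all sets of records up to a given size simultaneously.

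In Section \ref{sec:trade} we show that every positive semidefinite mechanism satisfies
\[
B\cdot\Err\ \ge\ c\,d^2/\varepsilon^2
\]
(Theorem \ref{thm:product}). Hence every mechanism with optimal error has bias of order $d/\varepsilon$, whether or not it is an output perturbation. Theorem \ref{thm:match} shows that the inequality is sharp up to a factor $O(\log^3d)$ for all $B$ of order between $\log d/\varepsilon$ and $d/\varepsilon$. Entrywise nonnegativity has no comparable trade-off. For a histogram with $d$ cells, the Laplace mechanism followed by the ramp function has bias $O(1/\varepsilon)$ and error $O(\log d/\varepsilon)$ in the maximum norm.

\section{Background and Notation}
\label{sec:bkgd}

Throughout, $d\ge2$ and $0<\varepsilon\le1$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The semidefinite order is $\preceq$. A symmetric matrix has positive and negative parts $M=M_+-M_-$. For an orthogonal projection $P$ we put $P^\perp=I-P$.

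A \textbf{database} $D$ is a finite multiset of records in the closed unit ball of $\R^d$. The databases $D$ and $D+x$, obtained by adding one record $x$, are adjacent. Our \textbf{query} is
\[
Q(D)=\sum_{x\in D}xx^\top .
\]
Its range is the whole positive semidefinite cone. A \textbf{mechanism} is a family of random symmetric matrices $X_D$ whose laws depend measurably on the records. It is $\varepsilon$-differentially private if
\[
\PP(X_D\in F)\le e^{\varepsilon}\,\PP(X_{D'}\in F)
\]
for all adjacent $D,D'$ and all Borel sets $F$. It is \textbf{nonnegative} if $X_D\succeq0$ almost surely for every $D$. It is an \textbf{output perturbation mechanism} if $X_D=Y_{Q(D)}$ for a measurable family $\{Y_A:A\succeq0\}$. We use post-processing, group privacy and adaptive composition freely \cite{DworkRoth}.

\begin{definition}
The maximal absolute bias and the maximal error of a mechanism are
\[
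B=\sup_D\|\E X_D-Q(D)\|,\qquad \Err=\sup_D\E\|X_D-Q(D)\|.
\]
Both are taken to be infinite if some $X_D$ is not integrable.
\end{definition}

Clearly $B\le\Err$. The argument of \cite{MM} gives a first lower bound for nonnegative, $\varepsilon$-differentially private mechanisms. If $D$ consists of $t=\lceil1/\varepsilon\rceil$ copies of a unit vector $u$, then $t-B\le\E[u^\top X_Du]\le e^{\varepsilon t}\,\E[u^\top X_\emptyset u]\le e^2B$. Therefore
\begin{equation}\label{eq:scalar}
B\ge\frac1{9\varepsilon}.
\end{equation}

We shall use four standard facts.
\begin{itemize}
\item[(F1)] Let $z$ be a centred Gaussian vector and $Z=\sup_{y\in T}\ip zy$ for a compact set $T$. If $\operatorname{Var}\ip zy\le\rho^2$ on $T$, then $\PP(Z>\E Z+\rho\sqrt s)\le e^{-s/2}$ for $s>0$ \cite{Ledoux}.
\item[(F2)] Let $\eta$ be uniform on the unit sphere of $\R^r$ and let $\Pi$ be an orthogonal projection of rank at most $r/16$. Then $\PP(|\Pi\eta|>1/2)\le2e^{-c_0r}$ for an absolute constant $c_0>0$. This is concentration on the sphere \cite{Ledoux}, as $\E|\Pi\eta|\le1/4$.
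\item[(F3)] Independent $d\times d$ matrices with $0\preceq M_i\preceq I$ satisfy $\E\|\sum_i M_i\|\le2\|\sum_i\E M_i\|+\log d$ \cite[Theorem 5.1.1]{Tropp}.
\item[(F4)] Let $\mathcal W(\Gamma)$ be the Wishart law of $\sum_{j=1}^{4d}\theta_j\theta_j^\top$, with $\theta_j$ independent $N(0,\Gamma)$. Its density is $(\det\Gamma)^{-2d}e^{-\tr(\Gamma^{-1}W)/2}$ times a function of $W$ alone, and $\E W^{-1}=\Gamma^{-1}/(3d-1)$ \cite{Muirhead}. Moreover $\E\|W^{-1}\|\le C\|\Gamma^{-1}\|/d$, by integrating the tail bound in \cite[Proposition A.3]{HMT}.
\end{itemize}

Finally, we need the matrix analogue of the Laplace mechanism. The next estimate is essentially that of \cite{DN,DNM}. We give a short proof of the version we use, which concerns symmetric noise and second moments.

\begin{lemma}\label{lem:laplace}
Let $Z$ have density proportional to $e^{-\varepsilon\|Z\|_*}$ on the symmetric $d\times d$ matrices. Then $Q(D)+Z$ is $\varepsilon$-differentially private, $\E Z=0$ and $\E\|Z\|^2\le160\,d^2/\varepsilon^2$.
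\end{lemma}
\begin{proof}
Privacy follows from $\|xx^\top\|_*\le1$, and $\E Z=0$ from symmetry. By scaling we may take $\varepsilon=1$. The unordered eigenvalues have density proportional to $\prod_{i<j}|\mu_i-\mu_j|\,e^{-\sum_i|\mu_i|}$. Given the others, $\mu_1$ therefore has density proportional to $f(s)e^{-|s|}$, where $f(s)=\prod_{j\ge2}|s-\mu_j|$.

Let $U$ be uniform on $[-d,d]$. Direct integration gives $\exp\E\log|U-a|\ge\max\{d,|a|\}/e$ for every real $a$. For $|s|\ge d$ we have $|s-a|\le(2|s|/d)\max\{d,|a|\}$, so Jensen's inequality gives $f(s)\le(2e|s|/d)^d\,\E f(U)$. The normalising constant is at least $2de^{-d}\,\E f(U)$. For $|s|\ge12d$ the conditional density is thus at most
\[
\frac1{2d}\Big(\frac{2e^2|s|}{d}\Big)^de^{-|s|}\le\frac1{2d}e^{-|s|/2}.
\]
Summing over the $d$ eigenvalues gives $\E\|Z\|^2\le144d^2+\int_0^\infty s^2e^{-s/2}\,ds\le160d^2$.
\end{proof}

\section{Bias and output perturbation mechanisms}
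\label{sec:output}

The matrix form of boundary inflated truncation is $(Q(D)+Z)_+$, with $Z$ as in Lemma \ref{lem:laplace}. Since $\|(Q(D)+Z)_-\|\le\|Z\|$, it has $B\le\Err\le Cd/\varepsilon$. We now show that no output perturbation mechanism improves on this bias by more than a constant factor.

The proof places a Wishart prior on the query value. Priors of this family have been used for lower bounds on private covariance estimation in \cite{Narayanan,PH}. Here privacy gives a semidefinite inequality for the posterior, which we pair with the output.

\begin{theorem}\label{thm:output}
Every nonnegative, $\varepsilon$-differentially private output perturbation mechanism satisfies
\[
B\ \ge\ \frac{d+1}{4\varepsilon(2e^\varepsilon+1)}\ \ge\ \frac{d+1}{26\,\varepsilon}.
\]
\end{theorem}
\begin{proof}
Assume $B<\infty$ and fix $\alpha>0$. Let $A$ have density proportional to $(\det A)^\alpha e^{-2\varepsilon\tr A}$ on the positive definite cone, and let $Y=Y_A$. The integral of $(\det A)^\alpha e^{-s\tr A}$ is proportional to $s^{-\alpha d-d(d+1)/2}$. Differentiating in $s$ gives
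\begin{equation}\label{eq:trace}
\E\tr A\ge\frac{d(d+1)}{4\varepsilon}.
\end{equation}
Fix a unit vector $u$, and put $T=1/(u^\top A^{-1}u)$ and $A'=A-Tuu^\top$. The line through $A$ in direction $uu^\top$ meets the open cone in $\{A'+tuu^\top:t>0\}$, and on this ray the determinant is proportional to $t$. By Fubini's theorem, given $A'$ the variable $T$ has density proportional to $t^\alpha e^{-2\varepsilon t}$. In particular $\E[\alpha/T]=2\varepsilon$, so
\begin{equation}\label{eq:inverse}
\alpha\,\E\tr A^{-1}=2\varepsilon d.
\end{equation}

Now fix $A'$ and a Borel set $F$, and let $G(t)=\PP(Y_{A'+tuu^\top}\in F)$. For $t'\ge t$ we can raise $t$ to $t'$ by adding $\lceil t'-t\rceil$ records parallel to $u$. Hence $G(t')\le e^{\varepsilon(t'-t+1)}G(t)$. Put $H(t)=e^{-\varepsilon t}G(t)$ and $H^*(t)=\sup_{t'\ge t}H(t')$. Then $H^*$ is nonincreasing and $H\le H^*\le e^\varepsilon H$.

Let $T'$ have density proportional to $t^\alpha e^{-\varepsilon t}$, so that $\E[\alpha/T']=\varepsilon$. Two nonincreasing functions of $T'$ have nonnegative covariance. With $a=\varepsilon e^{-\varepsilon}$, this gives
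\[
\E[H(T')\,\alpha/T']\ \ge\ e^{-\varepsilon}\,\E[H^*(T')]\,\E[\alpha/T']\ \ge\ a\,\E[H(T')].
\]
Equivalently, $\E[G(T)(\alpha/T-a)\mid A']\ge0$. Averaging over $A'$, we find that
\[
\E\big[\mathbf 1_{\{Y\in F\}}\,u^\top(\alpha A^{-1}-aI)u\big]\ge0 .
\]
Letting $F$ vary and letting $u$ run over a countable dense set shows that $\E[\alpha A^{-1}\mid Y]\succeq aI$ almost surely. As $Y\succeq0$, it follows that
\[
\alpha\,\E\tr(YA^{-1})\ge a\,\E\tr Y.
\]
We have $A-BI\preceq\E[Y\mid A]\preceq A+BI$. By \eqref{eq:inverse}, the left side is at most $\alpha d+2\varepsilon dB$. By \eqref{eq:trace}, the right side is at least $ad\big(\frac{d+1}{4\varepsilon}-B\big)$. Letting $\alpha\to0$ and rearranging proves the theorem.
\end{proof}

\textbf{Remark:} The theorem covers both constructions of \cite{MM}. Post-processing an output perturbation mechanism, or restricting it to the cone, gives another output perturbation mechanism.

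\section{Reducing bias by using the records}
\label{sec:low}

If $v$ is Gaussian with covariance $Q(D)+\lambda I$, then $vv^\top$ is nonnegative and has bias $\lambda I$. We shall make this mechanism private by capping its density in terms of the densities of all sub-databases. This operation cannot be carried out from $Q(D)$ alone. We first show that the cap is rarely active.

\subsection{Deleting records from a Gaussian covariance}

The proof of the next lemma is a chaining argument for nearly sparse vectors, in the spirit of \cite{RV}. The approximations come from perceptron updates, a device used for covering numbers by Zhang \cite{Zhang}. Running one sequence of updates through all the scales allows us to lose only a single logarithm. Note that the bound does not depend on the number of records.

\begin{lemma}\label{lem:delete}
Let $K\ge d$ be an integer and let $1\le\lambda\le K$. For $x_1,\dots,x_n$ in the unit ball and $S\subseteq\{1,\dots,n\}$, put
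\[
\Gamma=\lambda I+\sum_{i=1}^nx_ix_i^\top,\qquad\Gamma_S=\lambda I+\sum_{i\notin S}x_ix_i^\top .
\]
Let $v\sim N(0,\Gamma)$. With probability at least $1-K^{-4}$, every $S$ with $|S|\le K$ satisfies
\[
v^\top\Gamma_S^{-1}v-v^\top\Gamma^{-1}v\le\frac{6500\,|S|\log K}{\lambda}.
\]
\end{lemma}
\begin{proof}
Put $\Lambda=16\log K$, $z_i=x_i^\top\Gamma^{-1}v$ and $\ell_i=\operatorname{Var}z_i=x_i^\top\Gamma^{-1}x_i$. The Gaussian vector $z$ has covariance at most the identity. Also $\ell_i\le1/\lambda$ and $\sum_i\ell_i\le d$. With $A_S=\Gamma-\Gamma_S$ we have
\[
\Gamma_S^{-1}-\Gamma^{-1}=\Gamma^{-1}A_S\Gamma^{-1}+\Gamma^{-1}A_S\Gamma_S^{-1}A_S\Gamma^{-1},
\]
and hence
\begin{equation}\label{eq:resolvent}
v^\top\Gamma_S^{-1}v-v^\top\Gamma^{-1}v=\sum_{i\in S}z_i^2+\frac1\lambda\Big(\sup_{\eta^\top\Gamma_S\eta\le\lambda}\ \sum_{i\in S}z_i\ip{x_i}{\eta}\Big)^2 .
\end{equation}

\emph{Two likely events.} For $\ell_i>0$ we have $\PP(z_i^2>\Lambda/\lambda)\le2e^{-\Lambda/(2\lambda\ell_i)}\le2\lambda\ell_ie^{-\Lambda/2}$, because $\lambda\ell_i\le1$ and $\Lambda\ge2$. So, except with probability $2\lambda dK^{-8}\le2K^{-6}$,
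\begin{equation}\label{eq:event1}
\max_i|z_i|\le\sqrt{\Lambda/\lambda}.
\end{equation}

Let $\mathcal I=\{i:\ell_i\ge1/(2K^2)\}$, so that $|\mathcal I|\le2K^3$, and let $\delta_j=2^{-j}$. A \emph{letter} is a triple $(j,i,s)\in\{1,\dots,K\}\times\mathcal I\times\{\pm1\}$. There are at most $4K^4$ letters. A \emph{word} $w$ is a finite sequence of letters, of length $|w|\ge0$. Let $\xi_j(w)$ be the sum of $s\delta_{j'}x_i$ over the letters $(j',i,s)$ of $w$ with $j'\le j$. Let $U_j(w)$ be the set of $i\in\mathcal I$ for which $j$ is the first index $j'\ge1$ with $|\ip{x_i}{\xi_{j'}(w)}|>2\delta_{j'}$. These objects are not random. Define
\[
Z_j(w)=\sup\Big\{\sum_{i\in U_j(w)}z_i\ip{x_i}{\zeta}\ :\ |\zeta|\le1,\ \ |\ip{x_i}{\zeta}|\le6\delta_j\text{ for all }i\in U_j(w)\Big\}.
\]
Since the covariance of $z$ is at most the identity, $\E Z_j(w)\le\E|\sum_{i\in U_j(w)}z_ix_i|\le|U_j(w)|^{1/2}$. For the same reason, each sum in the supremum has variance at most $36\delta_j^2|U_j(w)|$. By (F1), the inequality
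\begin{equation}\label{eq:event2}
Z_j(w)\le|U_j(w)|^{1/2}\Big(1+6\delta_j\sqrt{(|w|+1)\Lambda}\Big)
\end{equation}
fails with probability at most $K^{-8(|w|+1)}$. It therefore holds for all $j\le K$ and all words, except with probability $K\sum_{m\ge0}(4K^4)^mK^{-8(m+1)}\le2K^{-7}$. The two failure probabilities sum to at most $K^{-4}$. From now on we assume \eqref{eq:event1} and \eqref{eq:event2}.

\emph{Encoding a vector by a word.} Fix $S$ with $1\le k=|S|\le K$, and fix $\eta$ with $\eta^\top\Gamma_S\eta\le\lambda$. Put $y_i=\ip{x_i}{\eta}$ and $\tau=\sqrt{\lambda/k}$. Then $|\eta|\le1$ and $\sum_{i\notin S}y_i^2\le\lambda$. The set $\mathcal H=\{i:|y_i|>\tau\}$ therefore satisfies
\begin{equation}\label{eq:heavy}
|\mathcal H|\le2k,\qquad\sum_{i\in\mathcal H\setminus S}|y_i|\le\lambda/\tau=k\tau .
\end{equation}
Moreover $y_i^2\le\ell_i\,\eta^\top\Gamma\eta\le\ell_i(\lambda+k)$. For $i\in\mathcal H$ this gives $\ell_i\ge1/(k(k+1))$, so $\mathcal H\subseteq\mathcal I$.

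Let $J$ be the largest $j\ge1$ with $\delta_j\ge\tau$, or $J=0$ if there is none. Then $\delta_J<2\tau$ and $J\le\min\{K,\Lambda\}$. Start from $\xi=0$ and run stages $j=1,\dots,J$. In stage $j$, as long as some $i\in\mathcal I$ has $|\ip{x_i}{\eta-\xi}|>\delta_j$, let $s$ be the sign of this inner product, add $s\delta_jx_i$ to $\xi$, and write down the letter $(j,i,s)$. Each update lowers $|\eta-\xi|^2$ by at least $\delta_j^2$.

Let $w_j$ be the word written by the end of stage $j$, with $w_0$ empty. Then $\sum_j\delta_j^2(|w_j|-|w_{j-1}|)\le|\eta|^2\le1$. Summing geometric series gives
\begin{equation}\label{eq:energy}
\sum_{j=1}^J\delta_j^2(|w_j|+1)\le\frac43+\frac13=\frac53 .
\end{equation}

The sets $U_j=U_j(w_j)=U_j(w_J)$, $1\le j\le J$, are disjoint. Call their union $U$. By the stopping rule, $|y_i-\ip{x_i}{\xi_j(w_J)}|\le\delta_j$ for all $i\in\mathcal I$ and $1\le j\le J$. Together with $|y_i|\le1$, this has two consequences.
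\begin{itemize}
\item If $i\in U_j$, then $\delta_j<|y_i|\le3\delta_{j-1}=6\delta_j$. In particular $U\subseteq\mathcal H$, and $\eta$ is admissible in the supremum defining $Z_j(w_j)$.
\item If $i\notin U$, then $|y_i|\le6\tau$. Indeed, $|y_i|\le3\delta_J$ if $i\in\mathcal I$, and $|y_i|\le\tau$ otherwise.
\end{itemize}

\emph{Conclusion.} By \eqref{eq:event2}, \eqref{eq:heavy}, \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
\sum_{i\in U}z_iy_i\le\sum_{j=1}^JZ_j(w_j)\le\sqrt{2k}\Big(\sqrt J+6\sqrt{5\Lambda/3}\Big)\le13\sqrt{k\Lambda}.
\]
By \eqref{eq:event1} and \eqref{eq:heavy}, the sums of $z_iy_i$ over $S$ and over $U$ differ by at most
\[
\sqrt{\Lambda/\lambda}\,\Big(\sum_{i\in S\setminus U}|y_i|+\sum_{i\in U\setminus S}|y_i|\Big)\le7k\tau\sqrt{\Lambda/\lambda}=7\sqrt{k\Lambda}.
\]
The supremum in \eqref{eq:resolvent} is thus at most $20\sqrt{k\Lambda}$. The right side of \eqref{eq:resolvent} is then at most $401k\Lambda/\lambda\le6500\,k\log K/\lambda$.
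\end{proof}

\subsection{A mechanism with logarithmic bias}

Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^d$. For $\Gamma\succ0$ define
\[
h_\Gamma(u)=d\,(\det\Gamma)^{-1/2}\,(u^\top\Gamma^{-1}u)^{-(d+2)/2}.
\]
This is a weighted form of the angular Gaussian density \cite{Tyler}. Polar coordinates show that $\int fh_\Gamma\,d\sigma=\E[\,|v|^2f(v/|v|)]$ for $v\sim N(0,\Gamma)$. In particular
\begin{equation}\label{eq:moment}
\int uu^\top h_\Gamma(u)\,d\sigma(u)=\Gamma .
\end{equation}
The formula for $h_\Gamma$ also shows that, for $\rho\ge1$,
\begin{equation}\label{eq:compare}
\rho^{-1}\Gamma\preceq\Gamma'\preceq\rho\,\Gamma\quad\Longrightarrow\quad h_{\Gamma'}\le\rho^{d+1}h_\Gamma .
\end{equation}

Used alone, \eqref{eq:compare} leads to a bias of order $d$. We apply it only to a $1/d$ share of the matrix. The rest is handled by a minimum over sub-databases, a standard form of Lipschitz extension \cite{RS,BCSZ}, and the small share absorbs the error of this extension exactly. A correction with a similar purpose appears in \cite{ZYE}, where it is paid for by the parameter $\delta$.

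\begin{proposition}\label{prop:onesided}
Let $d$ exceed a suitable absolute constant and put $\lambda=26000\log d$. There are positive continuous functions $g_D$ on the sphere, depending continuously on the records, such that for all $D$ and $x$
\[
g_{D+x}\le e^3g_D,\qquad\int uu^\top g_D(u)\,d\sigma(u)=Q(D)+(\lambda+1)I .
\]
\end{proposition}
\begin{proof}
Write $\Gamma(D)=Q(D)+\lambda I$ and define
\[
\hat h_D(u)=\min_{S\subseteq D}e^{|S|}\,h_{\Gamma(D\setminus S)}(u).
\]
Taking $S=\emptyset$ shows that $\hat h_D\le h_{\Gamma(D)}$. Taking sets that contain the new record shows that $\hat h_{D+x}\le e\,\hat h_D$. We claim that
\begin{equation}\label{eq:deficit}
0\ \preceq\ \Delta_D:=\int uu^\top\big(h_{\Gamma(D)}-\hat h_D\big)\,d\sigma\ \preceq\ d^{-2}\,\Gamma(D).
\end{equation}

Use the notation of Lemma \ref{lem:delete} with $K=d^2$, which exceeds $\lambda$ for large $d$, and let $u=v/|v|$. Since $\det\Gamma_S\le\det\Gamma$ and $(d+2)/2\le d$,
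\begin{equation}\label{eq:ratio}
\log\frac{h_\Gamma(u)}{h_{\Gamma_S}(u)}\le d\log\frac{v^\top\Gamma_S^{-1}v}{v^\top\Gamma^{-1}v}.
\end{equation}
Put $k=|S|$. We always have $\Gamma\preceq(1+k)\Gamma_S$. So for $k>d^2$ the right side of \eqref{eq:ratio} is at most $d\log(1+k)\le d\sqrt k\le k$.

For $k\le d^2$, suppose that the conclusion of Lemma \ref{lem:delete} holds and that the $\chi^2_d$ variable $v^\top\Gamma^{-1}v$ is at least $d/2$. The right side of \eqref{eq:ratio} is then at most
\[
2\big(v^\top\Gamma_S^{-1}v-v^\top\Gamma^{-1}v\big)\le26000\,k\log d/\lambda=k.
\]
Hence the event $F=\{\hat h_D(u)<h_\Gamma(u)\}$ has probability at most $d^{-8}+e^{-d/16}$, which is at most $d^{-4}/3$ for large $d$. For any vector $\zeta$, the Cauchy--Schwarz inequality now gives
\[
\zeta^\top\Delta_D\zeta\le\E[\ip\zeta v^2\mathbf 1_F]\le\sqrt{3\PP(F)}\;\zeta^\top\Gamma\zeta\le d^{-2}\zeta^\top\Gamma\zeta .
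\]
This proves \eqref{eq:deficit}.

Now define
\[
N_D=I+\tfrac1d\Gamma(D),\qquad R_D=N_D+(1-\tfrac1d)\Delta_D,\qquad g_D=(1-\tfrac1d)\hat h_D+h_{R_D}.
\]
By \eqref{eq:moment}, $\int uu^\top g_D\,d\sigma=(1-\frac1d)(\Gamma(D)-\Delta_D)+R_D=\Gamma(D)+I$, as required. By \eqref{eq:deficit}, $N_D\preceq R_D\preceq(1+\frac1d)N_D$. Since $N_D\succeq I$, we also have $N_D\preceq N_{D+x}\preceq(1+\frac1d)N_D$. Thus \eqref{eq:compare} applies to $R_D$ and $R_{D+x}$ with $\rho=(1+\frac1d)^2$, and gives $h_{R_{D+x}}\le e^3h_{R_D}$. Together with $\hat h_{D+x}\le e\,\hat h_D$, this completes the proof.
\end{proof}

The proposition bounds the likelihood ratio in one direction only. Subsampling \cite{KLNRS} supplies the other direction and reduces the privacy parameter. Because the second moment of $g_D$ is affine in $Q(D)$, the bias remains a fixed multiple of the identity.

\begin{theorem}\label{thm:low}
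For each integer $m\ge1$ there are a number $0<\beta\le Cm\log d/\varepsilon$ and a nonnegative, $\varepsilon$-differentially private mechanism such that, for every database $D$,
\[
\E X_D=Q(D)+\beta I,\qquad
\E\|X_D\|\le C\Big(\|Q(D)\|+\beta+\frac{(\tr Q(D)+d\beta)\log d}{m}\Big).
\]
In particular, $m=1$ gives $B\le C\log d/\varepsilon$.
\end{theorem}
\begin{proof}
We may assume that $d$ is large enough for Proposition \ref{prop:onesided}. Otherwise we pad the records with zeros and release the leading $d\times d$ block, which affects only the constants.

Put $p=\varepsilon/(44m)$ and $\beta=(\lambda+1)/p$. Let $D_p$ retain each record of $D$ independently with probability $p$, and let $\bar g_D=p^{-1}\E g_{D_p}$. Then
\[
\int uu^\top\bar g_D\,d\sigma=Q(D)+\beta I,\qquad t_D:=\int\bar g_D\,d\sigma=\tr Q(D)+d\beta .
\]
Conditioning on whether $x$ is retained gives
\[
(1-p)\,\bar g_D\le\bar g_{D+x}\le(1-p+pe^3)\,\bar g_D\le(1+20p)\,\bar g_D .
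\]
One draw from the density $\bar g_D/t_D$ is therefore $22p$-differentially private, and $m$ independent draws $u_1,\dots,u_m$ are $\varepsilon/2$-differentially private.

Let $L_b$ be an independent Laplace variable with mean $0$ and scale $b=2/\varepsilon$, and let $\phi(s)=(s+b)\mathbf 1_{\{s\ge0\}}$. For $q\ge0$,
\[
\E\phi(q+L_b)=\big(q+\tfrac b2e^{-q/b}\big)+b\big(1-\tfrac12e^{-q/b}\big)=q+b .
\]
As $d\beta\ge b$, the variable $T=\phi(\tr Q(D)+L_b)+d\beta-b$ is nonnegative. It has mean $t_D$ and is $\varepsilon/2$-differentially private. Release
\[
X_D=\frac Tm\sum_{j=1}^mu_ju_j^\top .
\]
This mechanism is nonnegative and $\varepsilon$-differentially private. By independence, its mean is $Q(D)+\beta I$. By (F3), $\E\|X_D\|\le2\|Q(D)+\beta I\|+t_D\log d/m$.
\end{proof}

\textbf{Remark:} The requirement $\delta=0$ is what makes the question nontrivial. The nonnegative matrix $\delta^{-1}Q(D_\delta)$ is exactly unbiased and is $(0,\delta)$-differentially private.

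\section{The trade-off between bias and error}
\label{sec:trade}

The mechanism of Theorem \ref{thm:low} with $m=1$ has rank at most one, and its error grows with the database. In this section we determine, up to logarithmic factors, the least error compatible with a given bias.

\subsection{Small bias forces large error}

The idea of the lower bound is as follows. A private mechanism cannot locate a direction that is carried by only $cd/\varepsilon$ records. Its output must therefore have a large block coupling the range of $Q(D)$ to the kernel. In a positive semidefinite matrix, such a block requires either a large trace on the kernel, which is bias, or a large norm, which is error.

\begin{theorem}\label{thm:product}
Every nonnegative, $\varepsilon$-differentially private mechanism satisfies $B\cdot\Err\ge c\,d^2/\varepsilon^2$.
\end{theorem}
\begin{proof}
By \eqref{eq:scalar} and $\Err\ge B$, we may assume that $d$ exceeds any given absolute constant and that $\Err<\infty$. With $c_0$ as in (F2), put
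\[
k=\lfloor d/2\rfloor,\qquad r=d-k+1,\qquad t=\lfloor c_0d/(4\varepsilon)\rfloor .
\]
For large $d$ we have $r\ge64$, $t\ge c_0d/(8\varepsilon)$ and $2re^{\varepsilon t-c_0r}\le1$. If $B>t/72$, the claim follows from $B\Err\ge B^2$. So assume $B\le t/72$.

Let $\eta_1,\dots,\eta_k$ be a uniformly random orthonormal system, and let $D$ contain $t$ copies of each $\eta_j$. Then $Q(D)=tP$ for a projection $P$ of rank $k$. Write $X=X_D$. We claim that
\begin{equation}\label{eq:coupling}
\E|P^\perp X\eta_j|\ge t/4\qquad(1\le j\le k).
\end{equation}
By symmetry we may take $j=1$ and condition on $\eta_2,\dots,\eta_k$. Then $\eta=\eta_1$ is uniform on the unit sphere of their orthogonal complement $V$, which has dimension $r$.

Consider an operator $y\succeq0$ on $V$. Let $\Pi_y$ be its spectral projection onto the eigenvalues exceeding $16\tr y/r$. This projection has rank at most $r/16$. Put $\mu=\eta^\top y\eta$. If $|\Pi_y\eta|\le1/2$, then
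\[
|y\eta-\mu\eta|\ge|(y-\mu I)\Pi_y^\perp\eta|\ge\tfrac12\big(\mu-16\tr y/r\big).
\]
Since $\mu\le\tr y$ in any case, we obtain
\begin{equation}\label{eq:geometry}
\eta^\top y\eta\le\frac{16\tr y}{r}+2|y\eta-\mu\eta|+\tr y\cdot\mathbf 1_{\{|\Pi_y\eta|>1/2\}} .
\end{equation}

Apply this to the compression $y$ of $X$ to $V$. Then $y\eta-\mu\eta=P^\perp X\eta$. The definition of $B$ gives $\E[\eta^\top y\eta]\ge t-B$ and $\E\tr y\le t+rB$.

To bound the last term of \eqref{eq:geometry}, let $D'$ be $D$ without the copies of $\eta$, and let $y'$ be the compression of $X_{D'}$ to $V$. The law of $y'$ does not depend on $\eta$, and $\E\tr y'\le rB$ because $Q(D')$ vanishes on $V$. Group privacy for each fixed $\eta$, followed by (F2), gives
\[
\E\big[\tr y\cdot\mathbf 1_{\{|\Pi_y\eta|>1/2\}}\big]\le e^{\varepsilon t}\,\E\big[\tr y'\cdot\mathbf 1_{\{|\Pi_{y'}\eta|>1/2\}}\big]\le2e^{\varepsilon t-c_0r}\,rB\le B .
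\]
Taking expectations in \eqref{eq:geometry} now yields $t-B\le t/4+17B+2\E|P^\perp X\eta|$. As $18B\le t/4$, this proves \eqref{eq:coupling}.

Since $P^\perp Q(D)=0$, \eqref{eq:coupling} implies $\Err\ge t/4$. Hence $\E\|X\|\le t+\Err\le5\Err$. Also $\E\tr(P^\perp X)\le dB$. Finally, $X\succeq0$ gives
\[
\|P^\perp XP\|_F^2\le\tr(P^\perp X^2)\le\|X\|\,\tr(P^\perp X).
\]
Two applications of the Cauchy--Schwarz inequality yield
\[
\frac{t\sqrt k}{4}\le\frac1{\sqrt k}\sum_{j=1}^k\E|P^\perp X\eta_j|\le\E\|P^\perp XP\|_F\le\sqrt{5\Err\cdot dB}.
\]
As $k\ge d/3$, we conclude that $B\Err\ge t^2/240$.
\end{proof}

\subsection{Mechanisms that nearly attain the bound}

Theorem \ref{thm:low} is accurate when both the norm and the trace of the Gram matrix are small. Lemma \ref{lem:laplace} will be used to remove the large eigenvalues. The next lemma reduces the trace. It applies the exponential mechanism \cite{MT} to a Gaussian likelihood in which each record takes part with small probability. Sampling from an inverse Wishart posterior was used for $(\varepsilon,\delta)$-differential privacy in \cite{Sheffet}.

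\begin{lemma}\label{lem:wishart}
Let $0<p\le1/2$. There are a $2p$-differentially private mechanism $W\succ0$ and a continuous function $\omega(x,W)\in[0,1]$, not depending on the database, with the following property. If $A=Q(D)$ and
\[
V=\frac{3d-1}{p}\,W^{-1},\qquad A^{\mathrm{res}}=\sum_{x\in D}\big(1-\omega(x,W)\big)xx^\top,
\]
then
\[
\E[V+A^{\mathrm{res}}]=A+\frac Ip,\qquad\E\|V\|\le C\Big(\|A\|+\frac{\log d}p\Big),\qquad\E\tr A^{\mathrm{res}}\le\frac{2d^2}p\log(1+p\|A\|).
\]
\end{lemma}
\begin{proof}
Let $D=\{x_1,\dots,x_n\}$ and put $f_i=e^{-x_i^\top Wx_i/2}$. Let $W$ have density
\[
\kappa^{-1}\prod_{i=1}^n(1-p+pf_i)
\]
with respect to $\mathcal W(I)$, where $\kappa$ is the normalising constant. Each factor lies in $[1-p,1]$, so the privacy parameter is at most $-\log(1-p)\le2p$. Define $\omega_i=\omega(x_i,W)=f_i/(1-p+pf_i)$, and note that $f_i\le\omega_i\le1$.

Expanding the product exhibits $W$ as one coordinate of a pair $(S,W)$ with joint density
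\[
\kappa^{-1}p^{|S|}(1-p)^{n-|S|}e^{-\tr(A_SW)/2},\qquad A_S=\sum_{i\in S}x_ix_i^\top .
\]
Given $S$, the matrix $W$ has law $\mathcal W((I+A_S)^{-1})$. Given $W$, the set $S$ contains each $i$ independently with probability $p\omega_i$. By (F4),
\[
p\,\E V=I+\E A_S=I+p\,\E\sum_i\omega_ix_ix_i^\top ,
\]
which is the first claim. By (F4), and then (F3) applied conditionally on $W$,
\[
p\,\E\|V\|\le C(1+\E\|A_S\|)\le C(1+2p\|A\|+\log d).
\]
This gives the second claim.

For the third, the relative entropy of $W$ with respect to $\mathcal W(I)$ is nonnegative. Therefore
\[
-\log\kappa\ \ge\ -\E\sum_i\log\big(1-p(1-f_i)\big)\ \ge\ p\,\E\sum_i(1-f_i)\ \ge\ p\,\E\tr A^{\mathrm{res}} .
\]
On the other hand, $\kappa=\E\det(I+Q(D_p))^{-2d}$, where $D_p$ retains each record independently with probability $p$. Jensen's inequality and the concavity of $\log\det$ give $-\log\kappa\le2d\log\det(I+pA)\le2d^2\log(1+p\|A\|)$.
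\end{proof}

\begin{theorem}\label{thm:match}
For every $\gamma$ with $\log d/\varepsilon\le\gamma\le d/\varepsilon$ there is a nonnegative, $\varepsilon$-differentially private mechanism with
\[
B\le C\gamma,\qquad\Err\le\frac{C\,d^2\log^3d}{\varepsilon^2\gamma}.
\]
\end{theorem}
\begin{proof}
Put $A=Q(D)$ and
\[
\Theta=\frac{d^2}{\varepsilon^2\gamma},\qquad p=\frac\varepsilon8,\qquad m=\Big\lceil\frac{\varepsilon\gamma}{\log d}\Big\rceil .
\]
Note that $\gamma\le d/\varepsilon\le\Theta$. Let $Z,Z'$ be independent and distributed as in Lemma \ref{lem:laplace}, with parameter $\varepsilon/4$. The mechanism has four steps.
\begin{enumerate}
\item Let $P$ be the spectral projection of $A+Z$ onto its eigenvalues exceeding $\Theta$.
\item Let $Y=(A+Z')-P^\perp(A+Z')P^\perp$.
\item Apply Lemma \ref{lem:wishart} to the records $x'=P^\perp x$, whose Gram matrix is $A'=P^\perp AP^\perp$. This gives $W$, $V$ and a residual $A^{\mathrm{res}}\preceq A'$.
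\item Apply Theorem \ref{thm:low}, with parameters $\varepsilon/4$ and $m$, to the records $\sqrt{1-\omega(x',W)}\,x'$, whose Gram matrix is $A^{\mathrm{res}}$. Call the output $X'$. Here $\beta\le C\gamma$.
\end{enumerate}
We release the nonnegative matrix $X=Y_++V+X'$. Given the earlier outputs, steps 3 and 4 transform each record separately into a vector in the unit ball, so they preserve adjacency. Each of $P$, $Y$, $W$ and $X'$ is thus $\varepsilon/4$-differentially private given its predecessors, and $X$ is $\varepsilon$-differentially private.

\emph{Bias.} Put $M=Z'-Z$. Since $P$ commutes with $A+Z$,
\[
Y=P(A+Z)P+PMP+PMP^\perp+P^\perp MP .
\]
For a unit vector $\zeta$ with $a=|P\zeta|$, this gives $\zeta^\top Y\zeta\ge\Theta a^2-3\|M\|a\ge-9\|M\|^2/(4\Theta)$. By Lemma \ref{lem:laplace},
\begin{equation}\label{eq:negative}
\E\|Y_-\|\le\frac{Cd^2}{\varepsilon^2\Theta}=C\gamma .
\end{equation}
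We also have $\E[Y\mid Z]=A-A'$ and $\E[V+X'\mid Z]=A'+(p^{-1}+\beta)I$. Therefore
\[
\E X-A=\E Y_-+(p^{-1}+\beta)I,
\]
which has norm at most $C\gamma$.

\emph{Error.} We have
\[
X-A=(Z'-P^\perp Z'P^\perp)+Y_--A'+V+X' .
\]
By the choice of $P$, $\|A'\|\le\Theta+\|Z\|$, so $\E\|A'\|\le C\Theta$. Together with Lemma \ref{lem:laplace}, \eqref{eq:negative} and Lemma \ref{lem:wishart}, this shows that each of the first four terms has expected norm at most $C\Theta$.

As $p\Theta\le d^2$, Lemma \ref{lem:wishart} and Jensen's inequality give $\E\tr A^{\mathrm{res}}\le Cd^2\log d/\varepsilon$. Also $d\beta\le Cd^2/\varepsilon$ and $\|A^{\mathrm{res}}\|\le\|A'\|$. Theorem \ref{thm:low} now yields
\[
\E\|X'\|\le C\Big(\Theta+\frac{d^2\log^2d}{\varepsilon m}\Big)\le C\,\Theta\log^3d ,
\]
which completes the proof.
\end{proof}

\textbf{Remark:} At $\gamma=\log d/\varepsilon$ the mechanism has bias $O(\log d/\varepsilon)$ and error $O(d^2\log^2d/\varepsilon)$ on databases of every size. By Theorem \ref{thm:product}, any nonnegative mechanism with this bias has error $\Omega(d^2/(\varepsilon\log d))$.

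\section{Conclusions and Discussion}
\label{sec:conc}

For Gram matrices, the size of the bias identified in \cite{MM} depends on what else is required of the mechanism. It is of order $d/\varepsilon$ if the mechanism sees only the query value, and also if the mechanism must have optimal error. Without these requirements it falls to $O(\log d/\varepsilon)$. In between, the best error is inversely proportional to the permitted bias, up to logarithmic factors.

Three matters are left open. First, the least bias over all nonnegative mechanisms lies between $1/(9\varepsilon)$ and $C\log d/\varepsilon$, and we do not know whether it is bounded independently of the dimension. Second, Theorems \ref{thm:product} and \ref{thm:match} differ by a factor of order $\log^3d$. Third, the density in Proposition \ref{prop:onesided} is defined by a minimum over all sub-databases, and we do not have a polynomial time implementation with the same guarantees.

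\end{document}
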